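# How singular is the active block of an ℓ₁-penalized QR estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted $\ell_1$-penalized quantile regression (QR) estimator with $k$ nonzero coefficients fits exactly $k$ observations. These rows and columns cut a square block $A$ out of the design matrix, and $A$ governs the local behaviour of the solvers used for the problem. We show that the optimization pushes $A$ away from singularity: given the primal-dual solution, the density of the design is multiplied by exactly $\det(A)^2$. This gives a cubic lower-tail bound for the smallest singular value $s_{\min}(A)$. For standard Gaussian designs, including those with $k$ proportional to the sample size, we prove
$$\Pr\big(\sqrt k\,s_{\min}(A)>t\big)\to e^{-t-t^2/2}\big(I_0(2t)+I_1(2t)\big).$$
This is the limit law of a $(k+2)\times k$ Gaussian matrix rather than a square one. It extends to correlated Gaussian designs and, in the sparse regime, to non-Gaussian designs. As applications, we obtain limit laws for the least eigenvalue of the Newton matrix in the proximal dual semismooth Newton method and for the exact linear rate of the semi-proximal ADMM.

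## 1 Introduction

Sparse QR estimators with nonconvex penalties are usually computed through a sequence of weighted $\ell_1$-penalized problems. Zhang, Pan and Bi [17] took this route for the zero-norm penalty. They solved the subproblems by a proximal dual semismooth Newton method (PDSN) and compared it with the semi-proximal ADMM (sPADMM) of [8]. Their Section 6.1 records two observations. PDSN can slow down at small penalty levels because its Clarke Jacobians become nearly singular, and sPADMM reaches its iteration limit on every test problem.

Both observations lead to the smallest singular value of the block $A$ formed by the exactly fitted observations and the selected covariates. What is its distribution? For a *fixed* $k\times k$ block of a standard Gaussian matrix, Edelman [5] showed that $\Pr(\sqrt k\,s_{\min}>t)\to e^{-t-t^2/2}$, and Tao and Vu [14] proved that this limit is universal. However, $A$ is chosen by the data among $\binom nk\binom pk$ candidates, so these results do not apply.

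The closest earlier work is by Knight [9]. For unpenalized QR in fixed dimension, he found the limit law of the exactly fitted design points as $n\to\infty$, and a squared determinant appears in it. In linear programming, Spielman and Teng [13] and Cheung and Cucker [4] bounded condition measures attached to the optimal vertex of a random instance, in terms of the ambient dimensions. Xiong [16] analyzed a first-order method in a model where the optimal basis is planted independently of the matrix, so that no selection takes place. Local rates of splitting methods are expressed through the active constraints in [3, 10, 11], for deterministic data. We know of no published limit law in growing dimension for the conditioning of the basis selected by a QR problem.

This work determines that law. Section 3 gives a finite-sample form of Knight's determinant weight, valid with a penalty and in any dimension, and deduces a tail bound. Section 4 proves the limit law, with an explicit error bound for Gaussian designs, and shows that it is universal. Section 5 applies it to the two solvers. All proofs are in the appendices.

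Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Submatrices are written $X_{BJ}$, $X_{B\cdot}$ and $X_{\cdot J}$, and $\Sigma_{JJ}^{-1}$ means $(\Sigma_{JJ})^{-1}$. The level $\tau\in(0,1)$ is fixed, $\underline\tau=\min(\tau,1-\tau)$, $\overline\tau=\max(\tau,1-\tau)$ and $\ell=\log(np)$. We write $\preceq$ for stochastic order, $\Rightarrow$ for convergence in law, and $d_W$ for the Wasserstein-1 distance. The variable $\chi_m$ is the norm of a standard Gaussian vector in $\mathbb R^m$, and $I_0,I_1$ are the modified Bessel functions.

## 2 Weighted ℓ₁-penalized QR and its active block

Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ have a joint Lebesgue density $q$. Let $\omega\in\mathbb R_+^p$ be nonrandom, with at most $n$ zero entries. Consider
$$\min_{\beta\in\mathbb R^p} f(y-X\beta)+h(\beta),\qquad f(z)=\sum_{i=1}^n(\tau-\mathbb I_{\{z_i\le0\}})z_i,\quad h(\beta)=\sum_{j=1}^p\omega_j|\beta_j|. \tag{1}$$
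We omit the factor $1/n$ used in [17], which only rescales the parameters. The optimality conditions are
$$z=y-X\beta,\qquad v=X^\top u,\qquad u\in\partial f(z),\qquad v\in\partial h(\beta). \tag{2}$$
The following nondegeneracy statement is of a standard kind.

**Lemma 2.1.** *Almost surely, (2) has a unique solution $(\hat\beta,\hat z,\hat u,\hat v)$. The sets $B=\{i:\hat z_i=0\}$ and $J=\{j:\hat\beta_j\neq0\}$ have the same size $k$, and $X_{BJ}$ is invertible. Moreover, $\tau-1<\hat u_i<\tau$ for $i\in B$, and $|\hat v_j|<\omega_j$ for $j\notin J$.*

We call $A:=X_{BJ}$ the *active block*.

**Remark 2.1.** Problem (1) covers the first stage of the multi-stage method of [17]. With $\omega=0$ and a fixed set of columns, it covers the oracle estimator. The limit laws for $s_{\min}(A)$ therefore pass to any estimator, including the zero-norm estimator, whenever it equals the oracle with probability tending to one.

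## 3 Exact law of the active block

**Theorem 3.1.** *On the event $1\le k<n$, the conditional law of $X$ given $(\hat\beta,\hat z,\hat u,\hat v)$ has a density on the affine space $\{X:X^\top\hat u=\hat v\}$ proportional to*
$$\det(X_{BJ})^2\;q(X,\,X\hat\beta+\hat z).$$

To turn this identity into estimates, we assume that the data density has no sharp peaks.

**Assumption 3.1.** There are $\beta^*\in\mathbb R^p$, $\Sigma\succ0$, $\nu>0$ and a finite convex function $\phi$ such that, with $\varepsilon=y-X\beta^*$, the pair $(X,\varepsilon)$ has density
$$\exp\Big(-\tfrac12\|X\Sigma^{-1/2}\|_F^2-\tfrac1{2\nu^2}\|\varepsilon\|^2+\phi(X,\varepsilon)\Big).$$

**Example 3.1 (Gaussian design).** Suppose that $\phi$ depends only on $\varepsilon$. Then the rows of $X$ are i.i.d. $N(0,\Sigma)$ and independent of the noise. The noise may be i.i.d. normal, Student or Cauchy, or a normal mixture with variances bounded below. This includes five of the six noise laws in Appendix D of [17], the exception being the Laplace law.

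**Example 3.2 (Perturbed data).** Take arbitrary fixed data and add independent $N(0,\nu^2)$ variables to all entries. The assumption holds with $\beta^*=0$, $\Sigma=\nu^2I$ and $\phi$ affine.

Put $\Delta=\hat\beta-\beta^*$, and define the following functions of $\hat\beta$:
$$K=\operatorname{tr}\Sigma_{JJ}^{-1},\qquad \kappa=\Big(1+\frac{\|\Sigma^{1/2}\Delta\|^2}{\nu^2}\Big)\Big(1+\frac{\overline\tau^2k}{\underline\tau^2(n-k)}\Big),\qquad \eta=\frac{\kappa\,\|\Sigma_{JJ}^{-1}\|}{K}.$$
When $\Sigma=I$, we have $K=k$ and $\eta=\kappa/k$.

**Theorem 3.2.** *Under Assumption 3.1, on the event $1\le k<n$ and for all $t>0$,*
$$\mathbb E\big[\|A^{-1}\|_F^2\,\big|\,\hat\beta\big]\le(1+\eta)K,\qquad \Pr\Big(s_{\min}(A)\le\frac{t}{\sqrt{(1+\eta)K}}\;\Big|\;\hat\beta\Big)\le1.4\,t^3 .$$

**Remark 3.1.** **(i)** For a fixed square Gaussian block, the lower tail is linear in $t$ and the norm of the inverse has infinite mean. Selection by (1) raises the exponent from one to three.

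**(ii)** In Example 3.2, the bound reads $\Pr(s_{\min}(A)\le \nu t/\sqrt{k+\kappa}\mid\hat\beta)\le1.4t^3$. The unperturbed data and $p$ enter only through $\hat\beta$. The corresponding bound of [12] for a fixed perturbed matrix is linear in $t$.

## 4 Limit law of the smallest singular value

Let $\xi$ be a positive random variable with
$$\Pr(\xi>t)=e^{-t-t^2/2}\big(I_0(2t)+I_1(2t)\big). \tag{3}$$
In limit statements $n\to\infty$, and $p,\beta^*,\omega,\Sigma$ may depend on $n$.

**Theorem 4.1.** *In the setting of Example 3.1, on the event $\{1\le k<n,\ \eta\le1/4\}$,*
$$d_W\Big(\mathrm{Law}\big(\|A^{-1}\|^2/K\,\big|\,\hat\beta\big),\ \mathrm{Law}(\xi^{-2})\Big)\le10\sqrt\eta .$$
*In particular, $\sqrt K\,s_{\min}(A)\Rightarrow\xi$ whenever $\Pr(1\le k<n)\to1$ and $\eta\to0$ in probability.*

The same limit holds beyond Gaussian designs.

**Theorem 4.2.** *Let the entries of $X$ be i.i.d. and sub-Gaussian, with mean zero, variance one and a fixed density $e^{-\psi_1}$. Let $y=X\beta^*+\varepsilon$, where the $\varepsilon_i$ are i.i.d. with a fixed density $e^{-\psi_2}$ and are independent of $X$. Suppose that $\psi_1,\psi_2\in C^2(\mathbb R)$ and $\psi_1'',\psi_2''\le M$. If*
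$$k\to\infty\quad\text{and}\quad \ell^3\Big(\frac kn+\|\Delta\|^2+\frac{\|X\Delta\|^2}{n}\Big)\to0\quad\text{in probability},$$
*then $\sqrt k\,s_{\min}(A)\Rightarrow\xi$.*

**Remark 4.1.** **(i)** Theorem 4.1 needs neither sparsity nor consistency. For $\Sigma=I$ and fixed $\nu$, it suffices that $k\to\infty$, $k\le cn$ for some $c<1$, and $\|\Delta\|^2=o_P(k)$. The limit does not depend on $\tau$, the weights, the signal or the noise law.

**(ii)** For an $s$-sparse signal, the usual orders are $s$ for $k$ and $s\ell/n$ for the two squared errors. At these orders, the second condition of Theorem 4.2 becomes $s\ell^4=o(n)$.

**(iii)** By (3), $\Pr(\xi\le t)=t^3/6+O(t^4)$. Hence both the exponent and the scale in Theorem 3.2 are optimal. The median of $\xi$ is about $1.77$, against $0.54$ for Edelman's law.

## 5 Consequences for PDSN and sPADMM

Given a proximal centre $(\beta',z')$ and parameters $\gamma_1,\gamma_2>0$, PDSN applies Newton's method to the following equation in $u$, written here with the opposite sign convention to [17]:
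$$\operatorname{prox}_{f/\gamma_2}(z'+u/\gamma_2)+X\operatorname{prox}_{h/\gamma_1}(\beta'+X^\top u/\gamma_1)-y=0 .$$
By Lemma 2.1, the left side is affine near $(\beta',z',u)=(\hat\beta,\hat z,\hat u)$. Its Clarke Jacobian there is the single matrix
$$H=\gamma_2^{-1}\operatorname{Diag}(\mathbb I_{\{i\notin B\}})+\gamma_1^{-1}X_{\cdot J}X_{\cdot J}^\top .$$

**Theorem 5.1.** *In the setting of Example 3.1, suppose that $\log p=o(n)$, that $\Pr(1\le k\le cn)\to1$ for some $c<1$, that $\kappa=O_P(1)$, and that $\eta\to0$ in probability. Then, for any nonrandom positive sequences $\gamma_1,\gamma_2$,*
$$\big[\gamma_1K+\gamma_2\,k(n-k)\big]\,\lambda_{\min}(H)\Rightarrow\xi^2 .$$

With $\sigma>0$, $\gamma=\sigma\|X\|^2$ and $\varrho\in[1,\frac{1+\sqrt5}2)$, the sPADMM iteration is
$$\begin{aligned}\beta^{l+1}&=\operatorname{prox}_{h/\gamma}\big(\beta^l-\gamma^{-1}X^\top[\sigma(X\beta^l+z^l-y)-u^l]\big),\\ z^{l+1}&=\operatorname{prox}_{f/\sigma}(y-X\beta^{l+1}+u^l/\sigma),\\ u^{l+1}&=u^l-\varrho\sigma(X\beta^{l+1}+z^{l+1}-y).\end{aligned}$$

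**Theorem 5.2.** *Fix $\sigma$, $\varrho$ and a nonrandom starting point. Almost surely on the event $\{k\ge1,\ 2s_{\min}^2(A)\le\|X\|^2\}$,*
$$\limsup_{l\to\infty}\|\beta^l-\hat\beta\|^{1/l}=r_*:=\big(1-s_{\min}^2(A)/\|X\|^2\big)^{1/2}.$$
*Under the conditions for convergence in Theorem 4.1, the asymptotic number of iterations per decimal digit, $\mathcal N=\log10/\log(1/r_*)$, satisfies*
$$\frac{\mathcal N}{K\|X\|^2}\Rightarrow\frac{2\log 10}{\xi^2}.$$

**Remark 5.1.** **(i)** In Theorem 5.1, take $\Sigma=I$ and $k\ell=O_P(n)$. Then $\lambda_{\max}(H)$ has order $n/\gamma_1+1/\gamma_2$, so the condition number of $H$ has order $k(\gamma_1+n\gamma_2)^2/(\gamma_1\gamma_2)$. The choice $\gamma_1=\gamma_2$ made in [17] gives order $kn^2$. The choice $\gamma_1=n\gamma_2$ gives the optimal order $kn$.

**(ii)** Local rates of the form $r_*$ are known for primal-dual splitting on polyhedral problems [11]. Theorem 5.2 adds that the slowest rate is attained almost surely from any prescribed start, and it gives the law of that rate. No fixed choice of $\sigma$ or $\varrho$ changes it.

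**(iii)** In the uncorrelated experiment of [17], $(n,p)=(500,5000)$ and $\|X\|^2\approx8660$. The median of the limit law then corresponds to about $1.3\times10^4\,k$ iterations per digit. This is consistent with the reported failure to converge within $3000$ or $10000$ iterations.

## 6 Conclusions

The block selected by a weighted $\ell_1$-penalized QR problem is square, but its smallest singular value behaves as if it had two extra rows. One comes from the primal optimality equations and one from the dual equations. The resulting law (3) determines the least eigenvalue of the PDSN Newton matrix at the solution and the asymptotic cost of sPADMM. Our results do not cover an intercept column, or later stages whose weights remain random. The distributional results also exclude the interpolating case $k=n$.

## Appendix A: Determinant-weighted matrices

We say that a random square matrix $Z$ is of *class $\mathcal D$* if its density is proportional to
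$$\det(Z)^2\exp\big(-\tfrac12\|Z\|_F^2+\phi(Z)\big)$$
for some finite convex $\phi$. The class is closed under transposition, under multiplication by fixed orthogonal matrices, and under multiplication by scalars at least one. Let $W_m$ be the $m\times m$ member with $\phi=0$.

We use one fact from linear algebra. Let $Z$ be invertible, and let the columns of $U$ be an orthonormal basis of the orthogonal complement of the columns of $Z_{\cdot S^c}$. Then
$$|\det Z|=|\det(U^\top Z_{\cdot S})|\,\det(Z_{\cdot S^c}^\top Z_{\cdot S^c})^{1/2},\qquad (Z^{-1})_{S\cdot}=(U^\top Z_{\cdot S})^{-1}U^\top. \tag{4}$$
We also use
$$\mathbb E\chi_3^{-2}=1,\qquad \Pr(\chi_3\le r)\le\tfrac13\sqrt{2/\pi}\,r^3. \tag{5}$$

**Lemma A.1.** *Let $Z$ be of class $\mathcal D$.*

*(i) If $j\in S$, $|S|=m$ and $U$ is as in (4), then $\chi_{m+2}\preceq\|U^\top Z_{\cdot j}\|$.*

*(ii) For every fixed vector $a$, both $\|Z^{-1}a\|$ and $\|Z^{-\top}a\|$ are $\preceq\|a\|/\chi_3$.*

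**Proof.** Condition on the other columns and on $(I-UU^\top)Z_{\cdot j}$. By (4), $x=U^\top Z_{\cdot j}$ has density proportional to $\langle b,x\rangle^2e^{-\|x\|^2/2+\phi_1(x)}$, with $b\ne0$ and $\phi_1$ convex. The density of $\|x\|$ relative to that of $\chi_{m+2}$ is therefore proportional to
$$r\mapsto\int_{\|\theta\|=1}\langle b,\theta\rangle^2e^{\phi_1(r\theta)}\,d\theta .$$
This function is even and convex on $\mathbb R$, so it is nondecreasing for $r\ge0$. This proves (i). For $m=1$, (4) gives $\|Z^{-\top}e_j\|=1/\|x\|$. Rotation and transposition now give (ii). ∎

The matrix $W_m^\top W_m$ has density proportional to $\det(P)^{1/2}e^{-\operatorname{tr}P/2}$ on positive definite matrices $P$. So $W_m$ has the singular values of an $(m+2)\times m$ standard Gaussian matrix. For these matrices it is known that
$$\sqrt m\,s_{\min}(W_m)\Rightarrow\xi ; \tag{6}$$
see [2], and equations (22) and (27) of [1] with rectangularity $2$ and $u=4t^2$.

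**Lemma A.2.** *For every fixed matrix $Q$ with $m$ columns,*
$$\mathbb E\Big|\,\|QW_m^{-1}\|^2-\|Q\|_F^2\,\frac{\|W_m^{-1}\|^2}m\Big|\le\sqrt2\,\|Q\|\,\|Q\|_F .$$
*Moreover, $d_W(\|W_m^{-1}\|^2/m,\ \xi^{-2})\le\sqrt{2/m}$.*

**Proof.** The first claim is trivial for $m=1$, so let $m\ge2$. Write $(W_m^\top W_m)^{-1}=ODO^\top$, with $D$ diagonal and $O$ an independent Haar orthogonal matrix. Let $P$ be the traceless part of $Q^\top Q$. The absolute difference in the statement is at most $\|D^{1/2}O^\top POD^{1/2}\|_F$.

A diagonal entry of $O^\top PO$ has second moment $2\|P\|_F^2/(m(m+2))$. An off-diagonal entry has second moment at most $\|P\|_F^2/(m(m-1))$. Both are at most $2\|P\|_F^2/m^2$, so the expectation is at most $\sqrt2\,\|P\|_F\,\mathbb E\operatorname{tr}D/m$. The claim follows because $\|P\|_F\le\|Q\|\|Q\|_F$ and, by Lemma A.1, $\mathbb E\operatorname{tr}D\le m$.

For $m'>m$, (4) shows that the first $m$ rows of $W_{m'}^{-1}$ have spectral norm distributed as $\|W_m^{-1}\|$. Apply the first claim to $W_{m'}$ with $Q=m^{-1/2}[I_m\ \ 0]$, where $I_m$ is the identity of order $m$. This gives
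$$d_W\big(\|W_m^{-1}\|^2/m,\ \|W_{m'}^{-1}\|^2/m'\big)\le\sqrt{2/m}.$$
Let $m'\to\infty$, and use (6) and the lower semicontinuity of $d_W$ under weak convergence. ∎

## Appendix B: Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** Problem (1) is a linear program bounded below, so (2) has a solution. For any solution, put
$$B'=\{i:\tau-1<u_i<\tau\}\subseteq B,\qquad J'=\{j:|v_j|=\omega_j\}\supseteq J .$$
Almost surely, all square submatrices of $[X\ y]$ are invertible. Since $y_B=X_{BJ}\beta_J$, this forces $|B|\le|J|$.

Suppose that $J'$ contains a set $S$ of size $|B'|+1$. Then $X_{B'S}^\top u_{B'}=v_S-X_{B'^cS}^\top u_{B'^c}$, so
$$\det\big[X_{B'S}^\top,\ \ v_S-X_{B'^cS}^\top u_{B'^c}\big]=0 .$$
There are finitely many choices of $(B',S,v_S,u_{B'^c})$. For each choice, this determinant is a nonzero polynomial in $X$. Indeed, $u_{B'^c}\neq0$ if $|B'|<n$, while $v_S\ne0$ if $|B'|=n$ because at most $n$ weights vanish.

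Thus almost surely $|B'|\le|B|\le|J|\le|J'|\le|B'|$, which gives $B=B'$ and $J=J'$. Every primal solution pairs with every dual solution. So $B$, $J$, $v_J$ and $u_{B^c}$ are common to all solutions, and invertibility of $X_{BJ}$ gives uniqueness. ∎

**Proof of Theorem 3.1.** The argument is a change of variables of Kac–Rice type. Fix a pattern: sets $B,J$ of size $k\in[1,n)$, a vector $u_{B^c}\in\{\tau-1,\tau\}^{B^c}$, and signs $\zeta_j$ for $j\in J$. Put $v_j=\omega_j\zeta_j$ for $j\in J$, $\beta_{J^c}=0$ and $z_B=0$. Decompose
$$X_{B^c\cdot}=D+u_{B^c}g^\top/\|u_{B^c}\|^2,\qquad u_{B^c}^\top D=0,\quad g\in\mathbb R^p .$$
Then $(X_{B\cdot},D,g,y)$ are linear coordinates for the data. For fixed $(X_{B\cdot},D)$ with $X_{BJ}$ invertible, substitute
$$g=v-X_{B\cdot}^\top u_B,\qquad y=X\beta+z .$$

The map $(u_B,v_{J^c})\mapsto g$ is an affine bijection with determinant $\pm\det X_{BJ}$. Given $g$, and hence $X$, the same holds for $(\beta_J,z_{B^c})\mapsto y$. The density in the new coordinates is therefore a constant times $\det(X_{BJ})^2q(X,X\beta+z)$.

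By Lemma 2.1, up to a null set, the pattern occurs exactly when
$$\tau-1<u_i<\tau\ \ (i\in B),\quad |v_j|<\omega_j\ \ (j\notin J),\quad \zeta_j\beta_j>0\ \ (j\in J),\quad u_iz_i>0\ \ (i\notin B).$$
In that case $(\beta,z,u,v)$ is the solution of (2). These inequalities do not involve $(X_{B\cdot},D)$, which are affine coordinates on $\{X:X^\top u=v\}$. The theorem follows. ∎

We next condition on everything except the active block. Define $\Lambda\in\mathbb R^{n\times k}$ and $X^\circ$ by
$$\Lambda_{B\cdot}=I,\qquad \Lambda_{B^c\cdot}=-\frac{\hat u_{B^c}\hat u_B^\top}{\|\hat u_{B^c}\|^2},\qquad X^\circ=X-\Lambda A\Sigma_{JJ}^{-1}\Sigma_{J\cdot}.$$
Let $\mathcal G$ be the $\sigma$-field generated by $(\hat\beta,\hat z,\hat u,\hat v,X^\circ)$. Put
$$\tilde A=A\Sigma_{JJ}^{-1/2},\qquad w=\frac{\hat u_B}{\|\hat u_{B^c}\|},\qquad \delta=\nu^{-1}\Sigma_{JJ}^{-1/2}\Sigma_{J\cdot}\Delta,$$
and let $L=(I+ww^\top)^{1/2}$ and $R=(I+\delta\delta^\top)^{1/2}$.

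**Lemma B.1.** *Under Assumption 3.1, on the event $1\le k<n$ and conditionally on $\mathcal G$, the following hold.*

*(i) $\|L\|^2\|R\|^2\le\kappa$, and both $L\tilde AR$ and $\sqrt\kappa\,\tilde A$ are of class $\mathcal D$.*

*(ii) In Example 3.1, the density of $\tilde A$ is $\det(\tilde A)^2e^{-\|\tilde A\|_F^2/2}$ times a function of $(\tilde A^\top w,\tilde A\delta)$.*

**Proof.** We have $\Lambda^\top\hat u=0$ and $X^\circ_{BJ}=0$. So $(A,X^\circ)$ are affine coordinates on the space in Theorem 3.1, with $A$ unrestricted. Given $\mathcal G$, the density of $\tilde A$ is thus proportional to $\det(\tilde A)^2$ times the density of $(X,\varepsilon)$ evaluated at
$$X\Sigma^{-1/2}=X^\circ\Sigma^{-1/2}+\Lambda\tilde AO,\qquad \varepsilon=X^\circ\Delta+\hat z+\nu\Lambda\tilde A\delta . \tag{7}$$
Here $O=\Sigma_{JJ}^{-1/2}\Sigma_{J\cdot}\Sigma^{-1/2}$ satisfies $OO^\top=I$. In particular, $\|\delta\|\le\|\Sigma^{1/2}\Delta\|/\nu$. Also $\|w\|^2\le\overline\tau^2k/(\underline\tau^2(n-k))$, so $\|L\|^2\|R\|^2\le\kappa$.

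Since $\Lambda^\top\Lambda=L^2$, the quantity $\|X\Sigma^{-1/2}\|_F^2+\nu^{-2}\|\varepsilon\|^2$ equals $\|L\tilde AR\|_F^2$ plus an affine function of $\tilde A$. Hence $L\tilde AR$ is of class $\mathcal D$. The quadratic form $\kappa\|\tilde A\|_F^2-\|L\tilde AR\|_F^2$ is nonnegative and therefore convex, so $\sqrt\kappa\tilde A$ is also of class $\mathcal D$.

For (ii), the noise in (7) depends on $\tilde A$ only through $\tilde A\delta$. Furthermore,
$$\|X\Sigma^{-1/2}\|_F^2=\|\tilde A\|_F^2+\|\tilde A^\top w\|^2+2\big\langle X^\circ_{\cdot J}\Sigma_{JJ}^{-1/2},\Lambda\tilde A\big\rangle+\text{const}.$$
The inner product involves only the rows in $B^c$, so it is a function of $\tilde A^\top w$. ∎

**Proof of Theorem 3.2.** Condition on $\mathcal G$. Let $Z=L\tilde AR$, and let $P=\Sigma_{JJ}^{-1/2}R$ have rows $p_j^\top$. Since $A^{-1}=PZ^{-1}L$,
$$\|A^{-1}\|_F^2\le\sum_j\|Z^{-\top}p_j\|^2+\|P\|^2\|Z^{-1}w\|^2 .$$
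By Lemma A.1, the right side is a nonnegative combination of variables that are each $\preceq\chi_3^{-2}$. Its total weight is
$$\|P\|_F^2+\|P\|^2\|w\|^2\le K+\|\Sigma_{JJ}^{-1}\|\big(\|\delta\|^2+(1+\|\delta\|^2)\|w\|^2\big)\le(1+\eta)K .$$
Put $Y=\|A^{-1}\|_F^2/((1+\eta)K)$. Jensen's inequality gives $\mathbb Eg(Y)\le\mathbb Eg(\chi_3^{-2})$ for every nondecreasing convex $g$. By (5), $\mathbb EY\le1$ and
$$\Pr(Y\ge x)\le\frac3{2x}\,\mathbb E\big(\chi_3^{-2}-x/3\big)_+\le\sqrt{6/\pi}\;x^{-3/2}.$$
Take $x=t^{-2}$, note that $\sqrt{6/\pi}<1.4$, and average given $\hat\beta$. ∎

## Appendix C: Proofs for Section 4

**Lemma C.1.** *In Example 3.1, let $Q$ be a $\mathcal G$-measurable matrix with $k$ columns and $\|Q\|_F=1$. On the event where $1\le k<n$ and $\epsilon:=\sqrt\kappa\,\|Q\|\le1/2$,*
$$d_W\big(\mathrm{Law}(\|Q\tilde A^{-1}\|^2\mid\mathcal G),\ \mathrm{Law}(\xi^{-2})\big)\le10\epsilon .$$

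**Proof.** Condition on $\mathcal G$. Since $k^{-1/2}\le\|Q\|\le\epsilon$, we have $k\ge4$. Rotate the rows and columns of $\tilde A$, and rotate $Q$ accordingly, so that $w$ and $\delta$ become multiples of $e_1$. Write
$$\tilde A=\begin{pmatrix}a&b^\top\\ c&G\end{pmatrix},\qquad N=G-cb^\top/a .$$
Almost surely $a\neq0$ and $b\ne0$. The lower right block of $\tilde A^{-1}$ is $N^{-1}$. By Lemmas B.1(i) and A.1, the first row and the first column of $\tilde A^{-1}$ each have expected squared norm at most $\kappa$.

By Lemma B.1(ii), given $(a,b,c)$, the density of $N$ is proportional to
$$\det(N)^2\exp\big(-\tfrac12\|N+cb^\top/a\|_F^2\big). \tag{8}$$
So $N$ is of class $\mathcal D$. Complete $b_0=b/\|b\|$ to an orthogonal matrix $[b_0\ V]$. Lemma A.1 gives $\mathbb E\|b_0^\top N^{-1}\|^2\le1$.

Now condition also on $Nb_0$, and let $U$ be an orthonormal basis of its orthogonal complement. The shift in (8) does not affect $NV$. By (4), $W=U^\top NV$ therefore has exactly the law of $W_{k-2}$, and $V^\top N^{-1}=W^{-1}U^\top$. Consequently,
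$$\tilde A^{-1}=\begin{pmatrix}0&0\\0&VW^{-1}U^\top\end{pmatrix}+E,\qquad \mathbb E\|E\|_F^2\le2\kappa+1\le3\kappa .$$

The matrix $Q'=Q\binom0V$ is independent of $W$ and satisfies $1-2\epsilon^2\le\|Q'\|_F^2\le1$. We have $\mathbb E\|Q'W^{-1}\|^2\le1$ and $\mathbb E\|QE\|^2\le3\epsilon^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big|\|Q\tilde A^{-1}\|^2-\|Q'W^{-1}\|^2\big|\le2\sqrt3\,\epsilon+3\epsilon^2 .$$
By Lemma A.2,
$$d_W\big(\|Q'W^{-1}\|^2,\xi^{-2}\big)\le\sqrt2\,\epsilon+2\epsilon^2+\sqrt{2/(k-2)} .$$
The last term is at most $2\epsilon$, and the two bounds sum to at most $10\epsilon$. ∎

**Proof of Theorem 4.1.** Apply Lemma C.1 with $Q=(K\Sigma_{JJ})^{-1/2}$, for which $\epsilon=\sqrt\eta$. Then average given $\hat\beta$, using the convexity of $d_W$. ∎

**Proof of Theorem 4.2.** Following Tao and Vu [14], we recover $\|A^{-1}\|$ from a few random rows of $A^{-1}$. The additional difficulty is that the columns of $A$ are dependent.

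Assumption 3.1 holds with $\Sigma=I/M$ and $\nu^2=1/M$, and $\kappa\to1$ in probability. Fix $m$. We work on the event $\{m<k<n,\ \kappa\le2\}\in\mathcal G$, whose probability tends to one. There, $\sqrt{2M}A$ is of class $\mathcal D$ given $\mathcal G$. Let $j_1,j_2,\dots$ be a uniformly random ordering of $J$, and put $S=\{j_1,\dots,j_m\}$. Let $U$ be as in (4) for the matrix $A$.

*Step 1: a gradient bound.* By (7), the density of $A$ given $\mathcal G$ is proportional to
$$\det(A)^2\,e^{\Phi(A)}\prod_{i\in B,\,j\in J}e^{-\psi_1(A_{ij})},\qquad \Phi(A)=-\sum_{i\notin B,\,j\in J}\psi_1(X_{ij})-\sum_{i=1}^n\psi_2(\varepsilon_i).$$
Here $X_{\cdot J}=X^\circ_{\cdot J}+\Lambda A$ and $\varepsilon=X^\circ\Delta+\hat z+\Lambda A\Delta_J$. Let $\Psi=(\psi_1'(X_{ij}))$, and let $\bar u$ be $\hat u$ with its entries in $B$ replaced by zero. Then
$$\nabla\Phi(A)=\frac{\hat u_B\,\bar u^\top\Psi_{\cdot J}}{\|\bar u\|^2}-\Lambda^\top\psi_2'(\varepsilon)\,\Delta_J^\top ,$$
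which has rank at most two.

For $r=1,2$, we have $\psi_r(x+t)\le\psi_r(x)+t\psi_r'(x)+Mt^2/2$. Exponentiating and integrating in $x$ gives $\int e^{-t\psi_r'-\psi_r}\le e^{Mt^2/2}$ for all $t$. So $\Psi_{ij}$ and $\psi_2'(\varepsilon_i)$ are centred and sub-Gaussian. Integrating in $t$ instead shows that $e^{-\psi_2}$ is bounded.

An $n_1\times n_2$ matrix with i.i.d. centred sub-Gaussian entries has norm at most $C(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$ [15, Theorem 4.4.5]. There are at most $e^{k\ell}$ pairs $(B,J)$ of size $k$, so a union bound gives
$$\|A\|=O_P(\sqrt{k\ell}),\qquad \|\Psi_{\cdot J}\|=O_P(\sqrt n).$$
Also $\|\psi_2'(\varepsilon)\|_\infty=O_P(\sqrt\ell)$ and $\|w\|=O_P(\sqrt{k/n})$. Hence $\|\Lambda^\top\psi_2'(\varepsilon)\|=O_P(\sqrt{k\ell})$.

Let $u_i^0=\tau-\mathbb I_{\{\varepsilon_i\le0\}}$. This vector is independent of $X$, so $\|\Psi^\top u^0\|_\infty=O_P(\sqrt{n\ell})$. Since $\bar u_i=u_i^0$ whenever $|\varepsilon_i|>|(X\Delta)_i|$, for every $\epsilon>0$ we have
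$$\|\bar u-u^0\|^2\le\#\{i:|\varepsilon_i|\le\epsilon/\ell\}+\ell^2\|X\Delta\|^2/\epsilon^2 .$$
The first term has mean $O(\epsilon n/\ell)$, and the second is $o_P(n/\ell)$. Thus $\|\bar u-u^0\|^2=o_P(n/\ell)$, and $\|\Psi_{\cdot J}^\top\bar u\|=o_P(n/\sqrt\ell)$. As $\|\bar u\|^2\ge\underline\tau^2(n-k)$, we conclude that
$$\|\nabla\Phi(A)\|_F=o_P(\sqrt{k/\ell}). \tag{9}$$

*Step 2: removing $\Phi$.* Condition on $\mathcal G$, the ordering, and $A_{\cdot S^c}$. Let $\mu$ be the law of a $k\times m$ matrix with i.i.d. entries of density $e^{-\psi_1}$. Put
$$\mu_1(dY)=\det(U^\top Y)^2\,\mu(dY)/m! .$$
This is a probability measure, because the columns of $U^\top Y$ are independent and isotropic under $\mu$. By Cauchy–Schwarz and sub-Gaussianity,
$$\mathbb E_{\mu_1}\|Y^\top a\|^2\le C_m\|a\|^2\quad\text{for all }a. \tag{10}$$

By (4), the conditional law $\mu_2$ of $Y=A_{\cdot S}$ has a density $g\propto e^{\Phi}$ with respect to $\mu_1$. Draw $Y'\sim\mu_1$ conditionally independently of $Y$. Let $A+D$ be the matrix $A$ with $Y$ replaced by $Y'$. By Jensen's inequality,
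$$\|\mu_2-\mu_1\|_{TV}\le\iint\big(g(Y)-g(Y')\big)_+\,d\mu_1\,d\mu_1\le\mathbb E\min\big\{1,\ (\Phi(A)-\Phi(A+D))_+\big\}. \tag{11}$$
The bounds on $\psi_r''$ give
$$\Phi(A)-\Phi(A+D)\le|\langle\nabla\Phi(A),D\rangle|+\tfrac M2\big(\|D^\top w\|^2+\|\Lambda D\Delta_J\|^2\big). \tag{12}$$

We bound the right side under the joint law of all the variables. Let $g_j$ be the columns of $\nabla\Phi(A)$. They lie in a subspace of dimension two, so (9) gives
$$\frac1k\sum_{j\in J}|g_j^\top A_{\cdot j}|\le\frac{\sqrt2}k\,\|\nabla\Phi(A)\|_F\,\|A\|=o_P(1),\qquad \frac1k\sum_{j\in J}\|g_j\|^2=o_P(1).$$
Since $S$ is uniform, these estimates and (10) show that $\langle\nabla\Phi(A),D\rangle=o_P(1)$. In the same way,
$$\|D^\top w\|=O_P\big((1+\|A\|/\sqrt k)\|w\|\big)=o_P(1),$$
$$\|\Lambda D\Delta_J\|\le\|\Lambda\|\,\|D\|\,\|\Delta_S\|=O_P(\sqrt\ell\,\|\Delta\|)=o_P(1).$$
By (11) and (12), $\|\mu_2-\mu_1\|_{TV}\to0$ in probability. In particular, $F:=U^\top A_{\cdot S}$ is $O_P(1)$.

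*Step 3: the rows of $U$ are small.* By (4),
$$U^\top e_i=\sum_{j\in S}(A^{-1})_{ji}\,U^\top A_{\cdot j}. \tag{13}$$
Let $\alpha=\max_i|(A^{-1})_{j_1i}|$, and let the maximum be attained at $i_*$. Lemma A.1, (5) and a union bound give $\max_i\|A^{-1}e_i\|=O_P(k^{1/3})$.

Given the data and $j_1$, each $j_r$ with $r\ge2$ is uniform on $J\setminus\{j_1\}$. So $(A^{-1})_{j_ri_*}=O_P(k^{-1/6})$. Since $\|U^\top e_{i_*}\|\le1$, (13) yields
$$\alpha\,\|U^\top A_{\cdot j_1}\|\le1+o_P(1).$$
By Lemma A.1(i), for every $\epsilon>0$,
$$\limsup_n\Pr(\alpha>\epsilon)\le\Pr\big(\chi_{m+2}\le2\sqrt{2M}/\epsilon\big).$$
The left side does not depend on $m$, and the right side tends to zero as $m\to\infty$. Hence $\alpha=o_P(1)$. The same holds with any $j_r$ in place of $j_1$. For each fixed $m$, (13) now gives $\max_i\|U^\top e_i\|=o_P(1)$.

*Step 4: passage to the limit.* Along any sequence with $\max_i\|U^\top e_i\|\to0$, Lindeberg's theorem shows that $U^\top Y$ converges under $\mu$ to a standard Gaussian matrix. Its squared determinant is uniformly integrable, so under $\mu_1$ it converges to $W_m$. By Steps 2 and 3, $F\Rightarrow W_m$.

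Put $a_j=A^{-\top}e_j$. By (4),
$$\Big\|\frac1m\sum_{j\in S}a_ja_j^\top\Big\|=\frac{\|F^{-1}\|^2}m,\qquad \Big\|\frac1k\sum_{j\in J}a_ja_j^\top\Big\|=\frac{\|A^{-1}\|^2}k .$$
Split both sums according to whether $\|a_j\|\le t$. By the variance bound for sampling without replacement, the bounded parts differ by at most $t^2/\sqrt m$ in expected Frobenius norm. By Lemma A.1 and (5), the remaining parts have expected norm at most $C/t$, where $C$ depends only on $M$.

With $t=m^{1/6}$, the two displayed quantities therefore differ by $O(m^{-1/6})$ in mean, uniformly in $n$. Let $n\to\infty$, then let $m\to\infty$ and use (6). ∎

## Appendix D: Proofs for Section 5

**Proof of Theorem 5.1.** List the rows in $B$ first, and put $C=X_{B^cJ}$. Then $H=\Gamma\Gamma^\top$, where
$$\Gamma=\begin{pmatrix}\gamma_1^{-1/2}A&0\\ \gamma_1^{-1/2}C&\gamma_2^{-1/2}I\end{pmatrix},\qquad \Gamma^{-1}=\begin{pmatrix}\gamma_1^{1/2}A^{-1}&0\\-\gamma_2^{1/2}CA^{-1}&\gamma_2^{1/2}I\end{pmatrix}.$$
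We have $C=C^\circ+\Lambda_{B^c\cdot}A$, where $C^\circ=X^\circ_{B^cJ}$ is $\mathcal G$-measurable and $\|\Lambda_{B^c\cdot}\|=\|w\|$. Therefore
$$\Big|\lambda_{\min}(H)^{-1/2}-\|Q_0\tilde A^{-1}\|\Big|\le\sqrt{\gamma_2\kappa},\qquad Q_0=\begin{pmatrix}\gamma_1^{1/2}I\\-\gamma_2^{1/2}C^\circ\end{pmatrix}\Sigma_{JJ}^{-1/2}. \tag{14}$$

For each fixed $J$, the matrix $X_{\cdot J}\Sigma_{JJ}^{-1/2}$ is standard Gaussian. Gaussian concentration and a union bound over $(B,J)$ give
$$\|X_{\cdot J}\Sigma_{JJ}^{-1/2}\|=O_P(\sqrt{n+k\ell}),\qquad \|C\Sigma_{JJ}^{-1/2}\|_F=\sqrt{k(n-k)}+O_P(\sqrt{k\ell}).$$
Since $k\ge1/\eta\to\infty$ and $\ell=o(n)$, both $O_P$ terms are $o_P(\sqrt{kn})$. The matrix $(C-C^\circ)\Sigma_{JJ}^{-1/2}$ has rank at most one, and its norm is at most $\sqrt\kappa\|\tilde A\|=o_P(\sqrt{kn})$. It follows that
$$\|Q_0\|_F^2=(1+o_P(1))\big[\gamma_1K+\gamma_2k(n-k)\big],\qquad \kappa\|Q_0\|^2+\gamma_2\kappa=o_P(\|Q_0\|_F^2).$$
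Apply Lemma C.1 to $Q=Q_0/\|Q_0\|_F$ and use (14). ∎

**Proof of Theorem 5.2.** Both subproblems of sPADMM are strongly convex, its proximal term is positive semidefinite, and $\varrho<\frac{1+\sqrt5}2$. Under these conditions the iterates converge to the solution of (2) [6, Theorem B.1].

*Upper bound.* By Lemma 2.1, the limits of the arguments of the two proximal maps avoid all kinks. Put
$$b^l=\beta_J^l-\hat\beta_J,\qquad d^l=(\hat u-u^l)/\sigma,\qquad r^l=X\beta^l+z^l-y .$$
For all large $l$, we have $\beta^l_{J^c}=0$ and
$$b^{l+1}=b^l-\frac{X_{\cdot J}^\top(r^l+d^l)}{\|X\|^2},\quad r_B^{l+1}=Ab^{l+1},\quad r_{B^c}^{l+1}=-d_{B^c}^l,\quad d^{l+1}=d^l+\varrho r^{l+1}.$$
Thus $d^l_{B^c}$ and $r^l_{B^c}$ are eventually geometric with ratio $1-\varrho$. They disappear from the filtered sequences $\tilde b^l=b^{l+1}-(1-\varrho)b^l$ and $\tilde d^l=d_B^{l+1}-(1-\varrho)d_B^l$, which satisfy
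$$\tilde b^{l+1}=\tilde b^l-\|X\|^{-2}A^\top(A\tilde b^l+\tilde d^l),\qquad \tilde d^{l+1}=\tilde d^l+\varrho A\tilde b^{l+1}.$$

The singular value decomposition of $A$ splits this recursion into $2\times2$ blocks. For a singular value $s$, put $x=s^2/\|X\|^2\in(0,1]$. The characteristic polynomial of its block is
$$\lambda^2-\big(2-(1+\varrho)x\big)\lambda+1-x .$$
If $x<4\varrho/(1+\varrho)^2$, which includes all $x\le1/2$, the roots are nonreal with modulus $\sqrt{1-x}$. Otherwise they are real, with nonnegative product and sum in $[1-\varrho,0]$. Their moduli are then at most $\varrho-1<2^{-1/2}\le r_*$. Hence $\limsup\|\tilde b^l\|^{1/l}\le r_*$. The same bound holds for $b^l$, because $b^{l+1}=(1-\varrho)b^l+\tilde b^l$.

*Lower bound.* Let $\Pi$ be the spectral projector of $AA^\top$ for its least eigenvalue. The sequence
$$\Pi A\tilde b^l=\Pi\big[A\big(\beta_J^{l+1}-(1-\varrho)\beta_J^l\big)-\varrho\,y_B\big] \tag{15}$$
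eventually obeys a second-order recurrence whose roots both have modulus $r_*$. It therefore suffices to show that, almost surely, (15) is nonzero for every $l$.

Fix $l$, $B$, $J$, and the affine pieces of the proximal maps used in the first $l+1$ iterations. There are countably many such choices. For each of them, $\beta^l$ and $\beta^{l+1}$ are given by polynomials in $(X,y,\|X\|^{-2})$.

Let $\Omega$ be the set of data for which the largest eigenvalue of $X^\top X$ is positive and simple, and the least eigenvalue of $X_{BJ}X_{BJ}^\top$ is simple. With these polynomials inserted, the right side of (15) is real analytic on all of $\Omega$. The event in the theorem forces $np\ge2$, and a repeated singular value is a condition of codimension at least two. So the complement of $\Omega$ is a closed semialgebraic set of codimension at least two. Consequently $\Omega$ is connected and has full measure.

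The set $\Omega$ contains a point at which $X_{BJ}$ has rank $k-1$ and $\Pi y_B\ne0$. At that point $\Pi X_{BJ}=0$, so the analytic function equals $-\varrho\Pi y_B\neq0$. Its zero set is therefore null. This proves the first claim.

For the second claim, note that $K\ge k/\|\Sigma\|$ and $\chi_n^2\preceq\|X\|^2/\|\Sigma\|$. So $K\|X\|^2\to\infty$ in probability. By Theorem 4.1, $s_{\min}^2(A)/\|X\|^2\to0$ in probability. Hence
$$\log(1/r_*)=(1+o_P(1))\,\frac{s_{\min}^2(A)}{2\|X\|^2},$$
and Theorem 4.1 gives the stated limit. ∎

The matrices $W_m$ used throughout belong to the real induced Ginibre ensemble of [7].

## References

1. G. Akemann, T. Guhr, M. Kieburg, R. Wegner and T. Wirtz. Completing the picture for the smallest eigenvalue of real Wishart matrices. *Phys. Rev. Lett.* 113 (2014). arXiv:1409.0360.
2. G. Akemann and P. Vivo. Compact smallest eigenvalue expressions in Wishart–Laguerre ensembles with or without a fixed trace. *J. Stat. Mech.* (2011), P05020.
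3. D. Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM J. Optim.* 23 (2013).
4. D. Cheung and F. Cucker. Solving linear programs with finite precision III: sharp expectation bounds. arXiv:1105.2169.
5. A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9 (1988).
6. M. Fazel, T. K. Pong, D. Sun and P. Tseng. Hankel matrix rank minimization with applications to system identification and realization. *SIAM J. Matrix Anal. Appl.* 34 (2013).
7. J. Fischmann, W. Bruzda, B. Khoruzhenko, H.-J. Sommers and K. Życzkowski. Induced Ginibre ensemble of random matrices and quantum operations. *J. Phys. A* 45 (2012).
8. Y. Gu, J. Fan, L. Kong, S. Ma and H. Zou. ADMM for high-dimensional sparse penalized quantile regression. *Technometrics* 60 (2018).
9. K. Knight. Asymptotics of the regression quantile basic solution under misspecification. *Appl. Math.* 53 (2008), 223–234.
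10. J. Liang, J. Fadili and G. Peyré. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *J. Optim. Theory Appl.* 172 (2017).
11. J. Liang, J. Fadili and G. Peyré. Local linear convergence analysis of primal–dual splitting methods. *Optimization* 67 (2018).
12. A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28 (2006).
13. D. Spielman and S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Math. Program.* 97 (2003).
14. T. Tao and V. Vu. Random matrices: the distribution of the smallest singular values. *Geom. Funct. Anal.* 20 (2010).
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
16. Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728.
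17. D. Zhang, S. Pan and S. Bi. A proximal dual semismooth Newton method for computing zero-norm penalized QR estimator. arXiv:1907.03435.
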